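# Local Minimizers of Nonconvex Semidefinite Programs with Expectation Constraints: Nearly Dimension-Free Complexity and the Optimal Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic nonconvex optimization with expectation equality constraints over products of half-lines, second-order cones and positive semidefinite cones. On such sets, testing for negative curvature on the critical cone is NP-hard. We show that the test can be bypassed. Our algorithm returns an exact minimizer, over a ball of radius $\mathrm{poly}(\epsilon)/\sqrt n$, of a small perturbation of the problem, where $n$ is the rank of the cone. In particular, the output satisfies the classical second-order condition up to $\sqrt\epsilon$ on the whole critical cone. The algorithm draws $\tilde{\mathcal O}(\epsilon^{-3})$ samples. Its numbers of Hessian vector products and eigendecompositions are polynomial in $1/\epsilon$ and in the logarithm of the dimension. The exponent of $n$ in the radius is optimal: reaching radius $n^{-1/2+\beta}$ is NP-hard for every $\beta>0$, even at constant accuracy. The main tool is an approximate common minorant of positive semidefinite matrices, which transfers curvature information from many nearby points to a single one.

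## 1 Introduction

This paper concerns problems of the form

$$
\min_{x\in\mathcal X}\ f(x):=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E[C(x,\zeta)]=0,\tag{1.1}
$$

where $f:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ are smooth, possibly nonconvex, and known only through samples. The set is $\mathcal X=\mathbb R^{d_0}\times\mathcal K$, where $\mathcal K$ is any product of half-lines, second-order cones and positive semidefinite cones. With slack variables, (1.1) covers nonlinear scalar and matrix inequalities.

Bollapragada and Kumar [6] reduced the search for second-order points of such problems to subproblems over $\mathcal X$. They could supply subproblem solvers only for $\mathcal X=\mathbb R^d$, which excludes slack variables. They asked for solvers over constraint sets, and for a projected analogue of Oja's negative curvature search.

There are two obstacles. First, deciding whether a cone contains a direction of negative curvature is NP-hard, already for the orthant [21, 23]. Second, a step along such a direction may hit the boundary almost at once. On a polyhedron one can fix the blocking constraint and search again, at the price of a factor that grows with the dimension [18]. On the semidefinite cone, the boundary also bends, and its curvature is unbounded near matrices with small positive eigenvalues.

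We overcome both obstacles with only polylogarithmic dependence on the dimension. The algorithm probes the cone near the current point. If no probe gives descent, it merges the probes into a nearby point, and we prove that this point is locally optimal for a perturbed problem.

### 1.1 Notation and Preliminary Definitions

We treat all the cones in one way. Let $\mathcal A$ be a linear space of real symmetric block-diagonal matrices that contains $I$ and is closed under squaring. Put $\mathcal K=\{X\in\mathcal A:X\succeq0\}$. Block-diagonal matrices carry a positively weighted sum of the blockwise trace inner products. The weights are such that every nonzero orthogonal projector in $\mathcal A$ has norm at least one. The *rank* of $\mathcal K$ is $n:=\langle I,I\rangle$.

With unit weights, diagonal matrices give $\mathbb R^n_+$ and all symmetric matrices give $\mathbb S^n_+$. A second-order cone is represented by $(t,y)\mapsto(tI+\sum_iy_i\Gamma_i)/\sqrt2$, with anticommuting symmetric involutions $\Gamma_i$. It contributes $2$ to $n$. This last representation is used only in proofs.

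We identify $\mathbb R^{d_0}\times\mathcal A$ isometrically with $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on linear and multilinear maps. The spectral norm of a block-diagonal matrix is $\|\cdot\|_{\rm op}$. We write $\mathrm{Id}$ for the identity on $\mathbb R^d$, $\Pi$ for the projection onto $\mathcal X$, and $N_{\mathcal X}(x)$ for the normal cone. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors, including those in $d$, $m$ and the failure probability.

We use four elementary facts.

* **(F1)** $\mathcal A$ is closed under $(X,Y)\mapsto XYX$ and under spectral functions.
* **(F2)** For $X\in\mathcal A$, we have $\|X\|_{\rm op}\le\|X\|\le\sqrt n\|X\|_{\rm op}$. For $X\in\mathcal K$, we have $\|X\|\le\langle I,X\rangle$.
* **(F3)** The orthogonal projection $\mathcal E$ onto $\mathcal A$ maps every block-diagonal $B\succeq0$ into $\mathcal K$. Indeed, $\langle\mathcal E(B),Q\rangle=\langle B,Q\rangle\ge0$ for each spectral projector $Q$ of $\mathcal E(B)$.
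* **(F4)** $\Pi$ replaces the matrix part of its argument by its positive part. It is nonexpansive and differentiable almost everywhere, with symmetric derivative $0\preceq D\Pi\preceq\mathrm{Id}$.

**Definition 1.1.** A point $x\in\mathcal X$ is an *$(\epsilon,r)$-local minimizer* of (1.1) if $\|c(x)\|\le\epsilon$ and there are $\lambda\in\mathbb R^m$, $\alpha\ge0$ and $v\in\mathbb R^d$ with $\|v\|\le\epsilon$ such that

$$
f(y)-f(x)+\lambda^\top(c(y)-c(x))+\tfrac\alpha2\|c(y)-c(x)\|^2\ \ge\ \langle v,y-x\rangle-\tfrac{\sqrt\epsilon}2\|y-x\|^2\tag{1.2}
$$

for all $y\in\mathcal X$ with $\|y-x\|\le r$. If $m=0$, the terms involving $c$ are absent.

**Remark 1.1.** The definition has the following consequences.

* The point $x$ exactly minimizes $f(y)-\langle v,y\rangle+\frac{\sqrt\epsilon}2\|y-x\|^2$ over $\{y\in\mathcal X:c(y)=c(x),\ \|y-x\|\le r\}$.
* The vector $N:=\nabla f(x)+\nabla c(x)^\top\lambda-v$ lies in $-N_{\mathcal X}(x)$, so $x$ is an $\epsilon$-KKT point.
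* Let $u$ be tangent to $\mathcal X$ at $x$, with $\langle N,u\rangle=0$ and $\nabla c(x)u=0$. Let $X,U$ be the matrix parts of $x,u$. Expanding (1.2) along parabolas in $\mathcal X$ gives
$$
\langle u,\nabla^2(f+\lambda^\top c)(x)u\rangle+2\langle N,UX^\dagger U\rangle\ge-\sqrt\epsilon\,\|u\|^2 .
$$
This is the classical second-order condition [25] with tolerance $\sqrt\epsilon$.

For $\mathcal X=\mathbb R^d$, these are the conditions of [6]. Separate tolerances $\epsilon^{(g)},\epsilon^{(H)}$ are covered by $\epsilon=\min\{\epsilon^{(g)},(\epsilon^{(H)})^2\}$. For other sets, [6] omits the restriction $\langle N,u\rangle=0$. That version can be unsatisfiable, as $f(x)=x-x^2/4$ on $[0,1]$ shows for tolerances below $1/2$.

**Definition 1.2.** A *sample* is one draw of $(\xi,\zeta)$. A *stochastic Hessian vector product* multiplies a vector by the Hessians of $F$ and of all components $C^{(j)}$, at one point and for one sample, which may have been drawn earlier. A *cone operation* is an addition, an operation from (F1), or a product $D\Pi(z)u$.

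We work in exact arithmetic. A cone operation costs $\mathcal O(1)$ eigendecompositions and matrix products on a semidefinite block, and linear time on a second-order cone.

### 1.2 Contributions

1. **Local minimization at nearly dimension-free cost.** For a smooth function on $\mathcal X$, we compute an $(\epsilon,r)$-local minimizer with $r=\Omega(\epsilon^{3/2}/\sqrt n)$, using $\tilde{\mathcal O}(\epsilon^{-6})$ gradients and Hessian vector products (Theorem 4.5). We assume no strict complementarity, nondegeneracy or low rank. To our knowledge, polylogarithmic dimension dependence was not known for the classical second-order condition on the semidefinite cone, even without a guaranteed radius.

2. **Expectation constraints.** For (1.1), we obtain radius $\mathrm{poly}(\epsilon)/\sqrt n$ from $\tilde{\mathcal O}(\epsilon^{-3})$ samples and $\mathrm{poly}(1/\epsilon,\log d)$ products and cone operations (Theorem 4.6). The regularity condition is the one used in [6].

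3. **Optimality of the radius.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves radius $n^{-1/2+\beta}$ on $\mathbb R^n_+$ or on $\mathbb S^n_+$ (Theorem 5.1).

**Table 1.** Second-order guarantees at tolerances $(\epsilon,\sqrt\epsilon)$.

| Reference | Set | Expectation constraints | Guarantee | Cost |
|---|---|---|---|---|
| [14] | $\mathbb R^d$ | no | classical | $\tilde{\mathcal O}(\epsilon^{-2})$ gradients |
| [6] | $\mathbb R^d$ | yes | classical | $\tilde{\mathcal O}(\epsilon^{-7.5})$ samples and products |
| [18] | $p$ linear inequalities | no | curvature on the active face | $\min\{d,p\}\,\mathrm{poly}(1/\epsilon)$ iterations |
| [13] | cones | no | curvature in a barrier norm | $\mathcal O(\epsilon^{-3/2})$ iterations |
| **Theorem 4.5** | $\mathbb R^{d_0}\times\mathcal K$ | no | classical, with a radius | $\tilde{\mathcal O}(\epsilon^{-6})$ gradients and products |
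| **Theorem 4.6** | $\mathbb R^{d_0}\times\mathcal K$ | yes | classical, with a radius | $\tilde{\mathcal O}(\epsilon^{-3})$ samples, $\mathrm{poly}(1/\epsilon,\log d)$ products |

### 1.3 Literature Review

**Expectation-Constrained Optimization.** First-order guarantees are available for augmented Lagrangian methods [17], sequential quadratic programming [26] and Fletcher's merit function [8]. The second-order question was taken up in [6]. Our outer loop combines cubic regularization [22] with recursive gradient estimation [11], as Zhou and Gu [29] did without constraints.

**Constrained Second-order Methods.** Finding an exact local minimizer of a quadratic program is NP-hard [1], and finding second-order points to high accuracy is PLS-hard [15]. The method of [19] needs approximate solutions of nonconvex quadratic programs over the feasible set. SNAP [18], the closest predecessor of our solver, avoids this on polyhedra by means of strict complementarity.

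Barrier methods [13] cover general cones, but measure curvature in a local norm that discounts directions near the boundary. The substitution $X=YY^\top$ relates exact second-order points of the two formulations [10]. Approximate curvature in $Y$ bounds the smallest eigenvalue of the multiplier, however, and the Euclidean residual can be $\sqrt n$ times larger.

Davis, Díaz and Drusvyatskiy [9] obtain quadratic minorants similar to (1.2). They assume that the Moreau envelope has a Lipschitz Hessian near approximately critical points. This can fail on our sets, and the constants involved are not uniformly bounded. Goldstein-type second-order conditions [12, 16] need no such assumption, but concern convex combinations of Hessians at different points.

Our intermediate certificate is also of this averaged type. The search for it borrows the descent-or-certificate scheme of [28] and the matrix potential method of [4]. The principal new step is the passage from the average to a single point.

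### 1.4 Paper Organization

Section 2 presents the outer framework and bounds its iterations. Section 3 counts its samples. Section 4 constructs the subproblem solver and proves the main theorems. Section 5 proves the hardness result, and Section 6 concludes.

## 2 Algorithmic Framework

In this section and the next, hidden constants depend only on the constant $\kappa\ge1$ in the assumptions below. Fix $\nu\in(0,1]$ and set

$$
\Lambda=4\kappa^2,\qquad M=1+2\kappa+4\kappa\Lambda,\qquad h(y)=\Lambda\sqrt{\|y\|^2+\nu^2}.
$$

The function $h$ is $\Lambda$-Lipschitz, and its gradient is $(\Lambda/\nu)$-Lipschitz. At an iterate $x_k$, with $s=x-x_k$, we form the models

$$
\begin{aligned}
\hat f_k(x)&=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,H_k^{(0)}s\rangle,\\
\hat c_k^{(j)}(x)&=\bar c_k^{(j)}+(J_ks)^{(j)}+\tfrac12\langle s,H_k^{(j)}s\rangle,\\
\phi_k(x)&=\hat f_k(x)+h(\hat c_k(x))+M\|s\|^3.
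\end{aligned}\tag{2.1}
$$

The constant $f(x_k)$ is never evaluated.

**Algorithm 2.1 (Outer framework).** Given $x_0\in\mathcal X$ and batch sizes $B,b$, set $\Sigma=\nu$. For $k=0,1,\dots$:

1. If $\Sigma\ge\nu$, *refresh*: let $(g_k,J_k,\bar c_k)$ be the average of $(\nabla F,\nabla C,C)$ at $x_k$ over $B$ new samples, and set $\Sigma=0$.

   Otherwise, set $\bar c_k=\hat c_{k-1}(x_k)$. Obtain $(g_k,J_k)$ by adding to $(g_{k-1},J_{k-1})$ the average change of $(\nabla F,\nabla C)$ from $x_{k-1}$ to $x_k$ over $\lceil B\|s_{k-1}\|\rceil$ new samples.
2. Let $H_k^{(0)},\dots,H_k^{(m)}$ be the average Hessians of $F,C^{(1)},\dots,C^{(m)}$ at $x_k$ over $b$ new samples.
3. Call a solver that returns $x_{k+1},\tilde x_k\in\mathcal X$ such that
$$
\phi_k(x_{k+1})\le\phi_k(x_k),\quad\|\tilde x_k-x_{k+1}\|\le\nu,\quad\tilde x_k\text{ is a }(\nu,r)\text{-local minimizer of }\phi_k\text{ on }\mathcal X.\tag{2.2}
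$$
4. Put $s_k=x_{k+1}-x_k$. If $\|s_k\|\le\sqrt\nu$, return $\tilde x_k$. Otherwise add $\|s_k\|^3$ to $\Sigma$.

An *epoch* consists of the iterations from one refresh up to the next.

**Assumption 2.1.** On $\mathcal X$, the first and second derivatives of $f$ and $c$ have norm at most $\kappa$, and the second derivatives are $\kappa$-Lipschitz. Also, $f(x_0)-\inf_{\mathcal X}f\le\kappa$ and $\|c(x_0)\|\le\kappa$.

**Assumption 2.2.** For all $x\in\mathcal X$, $\ \|c(x)\|\le\kappa\,\mathrm{dist}(-\nabla c(x)^\top c(x),N_{\mathcal X}(x))$.

**Remark 2.1.** Assumption 2.2 is the regularity condition of [6]. Unlike [6], we do not assume that $c$ is bounded. For $\mathcal X=\mathbb R^d$, the two conditions together force $c\equiv0$, since $\|c\|^2$ grows exponentially along its gradient flow.

We call iteration $k$ *accurate* if (2.2) holds and

$$
\begin{gathered}
\|g_k-\nabla f(x_k)\|\le\nu,\qquad\|J_k-\nabla c(x_k)\|\le\nu,\qquad\|\bar c_k-c(x_k)\|\le\nu\ \text{ if }k\text{ is a refresh},\\
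\|\nabla^2\hat f_k-\nabla^2f(x_k)\|\le\sqrt\nu,\qquad\|\nabla^2\hat c_k-\nabla^2c(x_k)\|\le\sqrt\nu.
\end{gathered}\tag{2.3}
$$

**Theorem 2.1 (Iteration complexity).** Suppose Assumptions 2.1 and 2.2 hold. Let $\epsilon\in(0,1]$, let $\nu=\epsilon/C_\kappa$ with $C_\kappa$ sufficiently large, and let $0<r\le\sqrt\nu$. As long as all iterations are accurate, the nonterminal steps satisfy $\sum_k\|s_k\|^3=\mathcal O(1)$. Hence there are $\mathcal O(\nu^{-3/2})$ iterations and $\mathcal O(\nu^{-1})$ epochs, and $\sum_k\|s_k\|=\mathcal O(\nu^{-1})$. If all iterations are accurate, the output is an $(\epsilon,r)$-local minimizer of (1.1).

*Proof.* Let $e$ denote either $\hat f_k-f$ or $\hat c_k-c$. By (2.3), for $x_k+s\in\mathcal X$,

$$
\|\nabla e(x_k+s)\|\le\nu+\sqrt\nu\|s\|+\tfrac\kappa2\|s\|^2,\qquad\|\nabla^2e(x_k+s)\|\le\sqrt\nu+\kappa\|s\|.\tag{2.4}
$$

A nonterminal step has $\|s_k\|>\sqrt\nu$, so integration gives

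$$
\|e(x_{k+1})-e(x_k)\|\le2\kappa\|s_k\|^3.\tag{2.5}
$$

*Descent.* Put $V_k=f(x_k)+h(\bar c_k)$. By (2.2) and (2.5),

$$
\inf f\le f(x_{k+1})+h(\hat c_k(x_{k+1}))\le V_k-(M-2\kappa)\|s_k\|^3 .
$$

The middle expression equals $V_{k+1}$ unless a refresh follows. Suppose one follows, and let $\Sigma\ge\nu$ be the total for the completed epoch. By (2.5), $\|\hat c_k(x_{k+1})-c(x_{k+1})\|\le\nu+2\kappa\Sigma$. The refresh therefore increases the middle expression by at most $\Lambda(2\nu+2\kappa\Sigma)\le4\kappa\Lambda\Sigma$. By the choice of $M$,

$$
\textstyle\sum_{i\le k}\|s_i\|^3\le V_0-\inf f=\mathcal O(1).
$$

The stated counts follow.

*Local optimality.* Let $x=\tilde x_k$ be the output and put $\lambda=\nabla h(\hat c_k(x))$, so that $\|\lambda\|\le\Lambda$. Take $y\in\mathcal X$ with $\|y-x\|\le r$. The segment $[x,y]$ lies within $3\sqrt\nu$ of $x_k$. On it, (2.4) gives $\nabla e=\mathcal O(\nu)$ and $\nabla^2e=\mathcal O(\sqrt\nu)$. The smoothness of $h$ then yields

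$$
h(\hat c_k(y))-h(\hat c_k(x))\le\lambda^\top(\hat c_k(y)-\hat c_k(x))+\tfrac\Lambda\nu\|c(y)-c(x)\|^2+\mathcal O(\nu)\|y-x\|^2 .
$$

The function $\varphi=(\hat f_k-f)+\lambda^\top(\hat c_k-c)+M\|\cdot-x_k\|^3$ also has gradient $\mathcal O(\nu)$ and Hessian $\mathcal O(\sqrt\nu)$ on the segment. Let $v_k$ be the vector supplied by Definition 1.1 for $\phi_k$. With $\alpha=2\Lambda/\nu$, the left side of (1.2) is then at least

$$
\langle v_k-\nabla\varphi(x),y-x\rangle-\mathcal O(\sqrt\nu)\|y-x\|^2 .
$$

Since $v_k-\nabla\varphi(x)=\mathcal O(\nu)$, inequality (1.2) holds for large $C_\kappa$.

*Feasibility.* Inequality (1.2) implies $\mathrm{dist}(-\nabla c(x)^\top\lambda,N_{\mathcal X}(x))\le\kappa+\epsilon\le2\kappa$. Moreover, $\hat c_k(x)=t\lambda$ with $0<t\le(\|\hat c_k(x)\|+\nu)/\Lambda$. Since $\Sigma<\nu$ during the last iteration, (2.3)–(2.5) give $\|\hat c_k(x)-c(x)\|=\mathcal O(\nu)$. By Assumption 2.2,

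$$
\|c(x)\|\le2\kappa^2t+\mathcal O(\nu)\le\tfrac12\|c(x)\|+\mathcal O(\nu).
$$

Thus $\|c(x)\|\le\epsilon$ for large $C_\kappa$. ∎

## 3 Sample Complexity

**Assumption 3.1.** The sample functions are twice continuously differentiable, and their values and derivatives are unbiased. Almost surely, throughout $\mathcal X$, the errors in $\nabla F$ and $\nabla^2F$ have norm at most $\sigma_0$. Likewise, the errors in $C^{(j)}$, $\nabla C^{(j)}$ and $\nabla^2C^{(j)}$ have norm at most $\sigma_j$. Finally, $\sum_{j=0}^m\sigma_j^2\le\kappa^2$.

For fixed $m$, this is the noise model of [6]. It also allows any number of deterministic constraints.

We use two concentration inequalities.

* Suppose a Hilbert space martingale has increments of norm at most $a$ and total conditional variance at most $V$. Then its norm ever exceeds $t$ with probability at most $2\exp(-t^2/(2V+2at/3))$ [24, Theorem 3.4].
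* Consider the average of $b$ independent centered symmetric $d\times d$ matrices of norm at most $\sigma$. Its norm exceeds $t\sigma$ with probability at most $2d\exp(-bt^2/8)$ [27, Theorem 1.3].

**Theorem 3.1 (Sample complexity).** In the setting of Theorem 2.1, suppose Assumption 3.1 holds. For $p_f\in(0,1)$ and a sufficiently large constant $C'_\kappa$, put

$$
\ell=C'_\kappa\log\frac{2d(m+1)}{\epsilon p_f},\qquad B=\Big\lceil\frac{5\kappa^2\ell}{\nu^2}\Big\rceil,\qquad b=\Big\lceil\frac{8\kappa^2\ell}{\nu}\Big\rceil .
$$

Suppose that, whenever (2.3) holds, the solver satisfies (2.2) with conditional probability at least $1-e^{-\ell}$. Then, with probability at least $1-p_f$, Algorithm 2.1 returns an $(\epsilon,r)$-local minimizer after $\mathcal O(\ell\epsilon^{-3})$ samples and stochastic value and gradient evaluations. Hessians are used for only $\mathcal O(\ell\epsilon^{-5/2})$ of the samples.

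*Proof.* Condition on the start of an epoch. The error of $(g_k,J_k)$ is a martingale indexed by the individual samples, and we measure it in the Frobenius norm. A refresh sample contributes an increment of norm at most $\kappa/B$. A sample used after a step $s$ contributes at most $\kappa\|s\|/\lceil B\|s\|\rceil\le\kappa/B$, because the $j$th gradient error is $\sigma_j$-Lipschitz.

The steps used in these updates have total length at most $\Sigma/\nu<1$. The total conditional variance is therefore at most $2\kappa^2/B$. Hence the error exceeds $\nu$ during the epoch with probability at most $2e^{-\ell}$. The same bound holds for the refreshed value $\bar c_k$.

Except with probability $2d(m+1)e^{-\ell}$, each $H_k^{(j)}$ has error at most $\sigma_j\sqrt\nu/\kappa$. Summing squares over $j$ gives the Hessian bounds in (2.3).

By Theorem 2.1, the first inaccurate iteration, if there is one, is among the first $\mathcal O(\nu^{-3/2})$. A union bound shows that there is none with probability at least $1-p_f$. In that case, the number of samples is $B\cdot\mathcal O(\nu^{-1})+(b+1)\cdot\mathcal O(\nu^{-3/2})$. ∎

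**Remark 3.1.** The exponent $3$ agrees with the lower bound of [3] for unconstrained first-order points with stochastic Hessians. That bound is proved under variance bounds, rather than almost sure bounds, on the noise.

## 4 Primal Solver

We now construct a solver for (2.2). It applies to any function $\phi$ satisfying the next assumption, and it uses only gradients and Hessian vector products of $\phi$.

**Assumption 4.1.** We have $\phi(x_0)-\inf_{\mathcal X}\phi\le\Delta$. There is $L\ge1$ such that $\nabla^2\phi$ has norm at most $L$ and is $L$-Lipschitz on the points of $\mathcal X$ within distance one of $\{x\in\mathcal X:\phi(x)\le\phi(x_0)\}$.

Fix $\epsilon\in(0,1]$ and $p_f\in(0,1)$. With a sufficiently large absolute constant $C_0$, set

$$
\eta=\frac1{4L},\quad\theta=\frac{\eta\sqrt\epsilon}{100},\quad\delta=\frac\epsilon{6L},\quad\tau=\frac\delta{\sqrt n},\quad\ell=C_0\log\frac{2dL(1+\Delta)}{\epsilon p_f},
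$$

$$
q=\Big\lceil\frac\ell\theta\Big\rceil,\quad T=\Big\lceil\frac{C_0\ell}{\theta^2}\Big\rceil,\quad R=\frac{\theta\delta}{3\sqrt{\ell T}},\quad\rho=\frac R{\sqrt{20\ell}},\quad\mu=\frac\theta{40\ell\eta}.
$$

These choices give $\theta\le1/400$, $LR\le\mu\le1$ and $R/\eta\le\delta$.

For $z\in\mathbb R^d$, put $N(z)=(\Pi(z)-z)/\eta$. Its free part is zero. Its matrix part is positive semidefinite and annihilates that of $\Pi(z)$. The map $N$ is $(1/\eta)$-Lipschitz. Define

$$
B_z(w)=\max_{s:\ \Pi(z)+s\in\mathcal X}\Big\{\langle w,s\rangle-\eta\langle N(z),s\rangle-\tfrac12\|s\|^2\Big\}.\tag{4.1}
$$

Completing the square shows that the maximizer is $\Pi(z+w)-\Pi(z)$, and this vector is $\nabla B_z(w)$. In particular, $0\le B_z(w)\le\frac12\|w\|^2$.

**Algorithm 4.1 (Primal solver).** Start from $x=x_0$.

1. Set $z\leftarrow x-\eta\nabla\phi(x)$ and $x\leftarrow\Pi(z)$. Repeat until $\|\nabla\phi(x)-N(z)\|\le\mu R/3$.
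2. Run Algorithm 4.2 at $z$. If it returns a step $w$, set $x\leftarrow\Pi(z+w)$ and go to 1.
3. Otherwise it returns probes $z_1,\dots,z_T$. Let $X,Y_1,\dots,Y_T$ be the matrix parts of $x,\Pi(z_1),\dots,\Pi(z_T)$. Compute $X'$ from (4.4) below, and let $\tilde X$ be $X'$ with its eigenvalues below $\tau$ set to zero.
4. Return $x$, together with the point $\tilde x$ obtained by replacing $X$ with $\tilde X$.

### 4.1 Curvature Search

Write $H=\nabla^2\phi(\Pi(z))$ and $A=\mathrm{Id}-\eta H$, so the spectrum of $A$ lies in $[3/4,5/4]$. Let $K$ be a Taylor polynomial of $\sqrt{1-t}$, evaluated at $\theta\,\mathrm{Id}+\eta H$. Degree $\mathcal O(\log(1/\theta))$ suffices to ensure

$$
A-2\theta\,\mathrm{Id}\preceq K^2\preceq A .
$$

**Algorithm 4.2 (Curvature search).** Set $M_0=\mathrm{Id}$. For $t=1,\dots,T$:

1. Let $b_t$ be the average of $\|M_{t-1}^q\omega\|^2$ over $\lceil C_0\ell\rceil$ independent standard Gaussian vectors $\omega$.
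2. With a new Gaussian vector $\omega_t$, set $y_t=\rho\,b_t^{-1/2}M_{t-1}^q\omega_t$ and $w_t=Ky_t$.
3. If $2B_z(w_t)-\|y_t\|^2\ge\theta\rho^2$, return the step $w_t$.
4. Draw $\beta_t$ uniformly from $(0,1)$. Set $z_t=z+\sqrt{\beta_t}\,w_t$, $P_t=D\Pi(z_t)$ and $M_t=M_{t-1}+KP_tK/T$.

If no step is returned, return the probes $z_1,\dots,z_T$.

All operators are applied to vectors and are never formed. Each $z_t$ has a density, so $P_t$ exists almost surely.

**Lemma 4.1.** Suppose $x=\Pi(z)$ satisfies $\phi(x)\le\phi(x_0)$ and $\|\nabla\phi(x)-N(z)\|\le\mu R/3$. If the search returns a step $w$ with $\|w\|\le R$, then $\phi(\Pi(z+w))\le\phi(x)-\mu R^2/2$.

*Proof.* Write $w=Ky$ and $s=\Pi(z+w)-x$, so that $\|s\|\le R$. Since $s$ attains (4.1) and $K^2\preceq A$,

$$
\begin{aligned}
\eta\big(\langle N(z),s\rangle+\tfrac12\langle s,Hs\rangle\big)&=\langle y,Ks\rangle-\tfrac12\langle s,As\rangle-B_z(w)\\
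&\le\tfrac12\|y\|^2-B_z(w)\le-\tfrac12\theta\rho^2=-\eta\mu R^2 .
\end{aligned}
$$

The gradient residual adds at most $\mu R^2/3$ to the change in $\phi$. The Taylor remainder adds at most $LR^3/6\le\mu R^2/6$. ∎

**Lemma 4.2.** With probability at least $1-3Te^{-\ell}$, every $w_t$ has norm at most $R$ and, if probes are returned,

$$
\bar P:=\frac1T\sum_{t=1}^TP_t\ \preceq\ A_1^{-1},\qquad\text{where }A_1:=A-11\theta\,\mathrm{Id}.\tag{4.2}
$$

The search uses $\tilde{\mathcal O}(\theta^{-3})$ Hessian vector products and $\tilde{\mathcal O}(\theta^{-5})$ cone operations.

*Proof.* For the analysis, let the loop continue even after a step is found. Put

$$
G_t=KP_tK,\qquad W_t=\frac{M_{t-1}^{2q}}{\operatorname{tr}M_{t-1}^{2q}},\qquad a_t=\frac{\operatorname{tr}M_{t-1}^{2q}}{b_t}.
$$

Then $0\preceq G_t\preceq\frac54\mathrm{Id}$. Given the past and $b_t$, the vector $y_t$ is centered Gaussian with covariance $\rho^2a_tW_t$.

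*Concentration.* A centered Gaussian vector $y$ satisfies $\mathbb E\exp(\|y\|^2/(4\mathbb E\|y\|^2))\le\sqrt2$, by Jensen's inequality over its principal components. Bernstein's inequality thus gives $a_t\in[1/2,2]$, except with probability $e^{-\ell}$. Markov's inequality gives $\|y_t\|^2\le8\ell\rho^2a_t$, with the same exception. When both hold, $\|w_t\|^2\le20\ell\rho^2=R^2$.

*Unsuccessful trials.* Let $w$ be centered Gaussian with covariance $S\succ0$. Gaussian integration by parts for the Lipschitz map $\Pi$ gives

$$
\frac{d}{d\beta}\mathbb EB_z(\sqrt\beta w)=\frac{\mathbb E\langle w,\Pi(z+\sqrt\beta w)\rangle}{2\sqrt\beta}=\frac12\,\mathbb E\operatorname{tr}\big(S\,D\Pi(z+\sqrt\beta w)\big).
$$

Integrating over $\beta\in(0,1)$ shows that

$$
\chi_t:=\operatorname{tr}(W_tG_t)-1-\frac{2B_z(w_t)-\|y_t\|^2}{\rho^2a_t}
$$

has conditional mean zero. Also $|\chi_t|\le1+\|y_t\|^2/(\rho^2a_t)$, so the conditional mean of $e^{|\chi_t|/4}$ is at most $2$. By Bernstein's inequality for martingales, $\sum_t\chi_t\le\theta T$, except with probability $e^{-\ell}$. If no trial succeeds, these events imply

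$$
\frac1T\sum_t\operatorname{tr}(W_tG_t)\le1+3\theta.\tag{4.3}
$$

*The potential.* Let $\|\cdot\|_p$ be the Schatten norm with $p=2q+1$. The inequality

$$
\|M+E\|_p^2+\|M-E\|_p^2\le2\|M\|_p^2+2(p-1)\|E\|_p^2
$$

of [5] bounds the second derivative of $\|\cdot\|_p^2$. Together with the concavity of the square root, it gives, for $M\succ0$ and $E\succeq0$,

$$
\|M+E\|_p\le\|M\|_p+\frac{\operatorname{tr}(M^{p-1}E)}{\|M\|_p^{p-1}}+\frac{(p-1)\|E\|_p^2}{2\|M\|_p}.
$$

Take $M=M_{t-1}$ and $E=G_t/T$. Hölder's inequality gives $\operatorname{tr}M^{p-1}\le d^{1/p}\|M\|_p^{p-1}$. Moreover, $\|M\|_p\ge d^{1/p}$ and $\|E\|_p\le\frac54d^{1/p}/T$. Hence

$$
\|M_t\|_p-\|M_{t-1}\|_p\le d^{1/p}\big(\operatorname{tr}(W_tG_t)/T+p/T^2\big).
$$

We sum over $t$ and use (4.3), $d^{1/p}\le e^\theta$ and $p/T\le\theta$. This gives

$$
1+\|K\bar PK\|=\|M_T\|\le e^\theta(2+4\theta)\le2+7\theta .
$$

Since $K^2/(1+7\theta)\succeq A_1\succ0$, inequality (4.2) follows.

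*Cost.* There are $\mathcal O(T\ell q)$ products with operators $\mathrm{Id}+K(\sum_{i<t}P_i/T)K$. Each takes $\mathcal O(\log(1/\theta))$ products with $H$ and $\mathcal O(T)$ cone operations. ∎

### 4.2 Merging the Probes

Inequality (4.2) does not certify any single probe, since different probes may block different directions. On the orthant one could pass to the coordinatewise minimum of the projected probes. Every displacement that is feasible there is feasible at all of them.

The semidefinite order has no such minimum. Two arbitrarily close rank-one matrices with different ranges have no common minorant in the cone other than zero. The next lemma repairs this by allowing congruences close to the identity.

Given $X,Y_1,\dots,Y_T\in\mathcal K$, let $P_X$ be the projector onto the range of $X$, and define

$$
\begin{gathered}
\Omega=\sum_t(Y_t-X)^2,\qquad\bar X=X+P_X\Omega^{1/2}P_X,\qquad D=4\theta^{-2}P_X\Omega P_X,\\
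E=\mathbf 1_{(0,\infty)}(\bar X^2-D),\qquad X'=\bar X(E\bar XE)^\dagger\bar X.
\end{gathered}\tag{4.4}
$$

All these matrices lie in $\mathcal A$, by (F1). The projector $E$ selects the directions in which $\bar X$ is large compared with the spread of the $Y_t$. The difference $\bar X-X'$ is a shorted operator in the sense of [2].

**Lemma 4.3 (Approximate common minorant).** The matrix $X'$ lies in $\mathcal K$, its range is contained in that of $X$, and

$$
\|X'-X\|\le\frac3\theta\Big(\sum_t\|Y_t-X\|^2\Big)^{1/2}.
$$

Moreover, there are block-diagonal matrices $Z_t$ such that

$$
\|Z_t-I\|_{\rm op}\le\theta\qquad\text{and}\qquad Z_tX'Z_t^\top\preceq Y_t .
$$

Each $Z_t$ is the identity on $\ker X'$ and maps the range of $X'$ into the range of $Y_t$.

*Proof.* The range of $E$ lies in the range of $X$, on which $\bar X$ is positive definite. We have $X'=\bar X^{1/2}E_1\bar X^{1/2}$, where $E_1$ is the orthogonal projector onto the range of $\bar X^{1/2}E$. Therefore

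$$
0\preceq X'\preceq\bar X,\qquad(\bar X-X')E=0,\qquad\operatorname{range}X'=\operatorname{range}(\bar XE)\subseteq\operatorname{range}X .
$$

Put $E^\perp=I-E$. Then $0\preceq\bar X-X'\preceq E^\perp\bar XE^\perp$. By the definition of $E$,

$$
\|\bar X-X'\|^2\le\|E^\perp\bar XE^\perp\|^2\le\langle E^\perp,\bar X^2\rangle\le\langle E^\perp,D\rangle\le4\theta^{-2}\langle I,\Omega\rangle .
$$

Also $\|\bar X-X\|^2\le\langle I,\Omega\rangle=\sum_t\|Y_t-X\|^2$. The distance bound follows.

Let $a$ be a vector in the range of $E$. Since $(Y_t-X)^2\preceq\Omega$,

$$
\|(Y_t-\bar X)a\|\le\|(Y_t-X)a\|+\|\Omega^{1/2}a\|\le2\|\Omega^{1/2}a\|\le\theta\|\bar Xa\|.\tag{4.5}
$$

Define $Z_t=I+(Y_t-\bar X)(\bar XE)^\dagger$. This matrix sends $\bar Xa$ to $Y_ta$ and is the identity on $\ker X'$. By (4.5), $\|Z_t-I\|_{\rm op}\le\theta$.

Finally, operator monotonicity of the square root gives $Y_t-X\preceq|Y_t-X|\preceq\Omega^{1/2}$. Hence $EY_tE\preceq E\bar XE$, which is equivalent to $Y_t^{1/2}(E\bar XE)^\dagger Y_t^{1/2}\preceq I$. Consequently,

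$$
Z_tX'Z_t^\top=Y_t(E\bar XE)^\dagger Y_t\preceq Y_t.\qquad∎
$$

**Lemma 4.4.** Suppose Algorithm 4.1 reaches Step 3 with $\phi(x)\le\phi(x_0)$. Suppose also that $\|z_t-z\|\le R$ for all $t$ and that (4.2) holds. Then $\|\tilde x-x\|\le2\delta$, and $\tilde x$ is an $(\epsilon,\theta\tau)$-local minimizer of $\phi$ on $\mathcal X$.

*Proof.* Lemma 4.3 gives $\|X'-X\|\le3\sqrt TR/\theta\le\delta$, and (F2) gives $\|\tilde X-X'\|\le\delta$. This proves the distance bound.

*Step 1: a multiplier.* Let $Q'$ and $Q$ be the projectors onto $\ker X'$ and $\ker\tilde X$, so that $Q'\preceq Q$. Write $N_t=N(z_t)$ and define

$$
N'=Q'\Big(\frac1T\sum_tN_t\Big)Q',\qquad v=\nabla\phi(\tilde x)-N'-\tau Q .
$$

The range of $N(z)$ lies in $\ker X\subseteq\ker X'$, so $Q'N(z)Q'=N(z)$. It follows that $\|N'-N(z)\|\le R/\eta\le\delta$. Therefore

$$
\|v\|\le2L\delta+\mu R/3+\delta+\tau\sqrt n\le5L\delta\le\epsilon .
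$$

*Step 2: transfer of curvature.* For $u\in\mathbb R^d$ with matrix part $U$, let $\Phi_tu$ be obtained by replacing $U$ with $\mathcal E(Z_tUZ_t^\top)$. Then $\|\Phi_tu-u\|\le3\theta\|u\|$.

Suppose $\tilde x+u\in\mathcal X$. Since $\tilde X\preceq X'$,

$$
Y_t+Z_tUZ_t^\top\succeq Z_t(\tilde X+U)Z_t^\top\succeq0 .
$$

By (F3), $\Pi(z_t)+\Phi_tu\in\mathcal X$.

Next, $N_tY_t=0$, so the last assertion of Lemma 4.3 gives $N_tZ_t=N_tQ'$. Thus $\langle N_t,\Phi_tu\rangle=\langle Q'N_tQ',U\rangle$.

We now use $s=\Phi_tu$ as a competitor in (4.1) at $z_t$, with $w=A_1u$. Since $\|A_1\|\le5/4$,

$$
\begin{aligned}
\eta\langle Q'N_tQ',U\rangle&\ge\langle A_1u,\Phi_tu\rangle-\tfrac12\|\Phi_tu\|^2-B_{z_t}(A_1u)\\
&\ge\langle u,A_1u\rangle-(\tfrac12+7\theta)\|u\|^2-B_{z_t}(A_1u).
\end{aligned}
$$

Differentiability of $\Pi$ at $z_t$ gives $B_{z_t}(w)=\frac12\langle w,P_tw\rangle+o(\|w\|^2)$. We average over $t$ and use $A_1\bar PA_1\preceq A_1$. With $H'=H+\frac{\sqrt\epsilon}4\mathrm{Id}=H+\frac{25\theta}\eta\mathrm{Id}$, the result is

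$$
\langle N',u\rangle+\tfrac12\langle u,H'u\rangle\ge-o(\|u\|^2)\qquad\text{as }u\to0\text{ with }\tilde x+u\in\mathcal X.\tag{4.6}
$$

*Step 3: a finite radius.* The remainder in (4.6) is uncontrolled, so we remove it by rescaling. Fix $u$ with $\tilde x+u\in\mathcal X$ and $\|u\|\le\theta\tau$. Put $u_0=(0,QUQ)$ and $u_1=u-u_0$. These vectors are orthogonal, and $\langle N',u_1\rangle=0$.

Write matrices in blocks along $\operatorname{range}\tilde X\oplus\ker\tilde X$, and let $X_1\succeq\tau I$ be the nonzero block of $\tilde X$. By (F2), $-\theta X_1\preceq U_{11}\preceq\theta X_1$. Feasibility of $\tilde x+u$ then implies

$$
U_{22}\succeq U_{21}(X_1+U_{11})^{-1}U_{12}\succeq(1+\theta)^{-1}U_{21}X_1^{-1}U_{12}.
$$

For small $t>0$, we have $(X_1+tU_{11})^{-1}\preceq(1+\theta)X_1^{-1}$. The Schur complement criterion now shows that

$$
\tilde x+tu_1+t^2(1+\theta)^2u_0\in\mathcal X .
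$$

Insert this curve in (4.6), divide by $t^2$ and let $t\to0$. We obtain

$$
(1+\theta)^2\langle N',u\rangle+\tfrac12\langle u_1,H'u_1\rangle\ge0 .
$$

Dividing by $(1+\theta)^2$ and using $\|H'\|\le2L$ gives

$$
\langle N',u\rangle+\tfrac12\langle u_1,H'u_1\rangle\ge-2L\theta\|u\|^2 .
$$

The term $\tau Q$ in the multiplier absorbs the cross terms. Indeed, $2L\theta\le1$ and $QUQ\succeq0$, so (F2) gives

$$
\tfrac12\big|\langle u,H'u\rangle-\langle u_1,H'u_1\rangle\big|\le2L\|u\|\|u_0\|\le\tau\|u_0\|\le\tau\langle Q,U\rangle .
$$

Finally, $\|\nabla^2\phi-H\|\le3L\delta=\epsilon/2$ on the segment $[\tilde x,\tilde x+u]$. Taylor's theorem and the last two displays yield

$$
\phi(\tilde x+u)-\phi(\tilde x)-\langle v,u\rangle\ge-\frac12\Big(\frac{\sqrt\epsilon}4+4L\theta+\frac\epsilon2\Big)\|u\|^2\ge-\frac{\sqrt\epsilon}2\|u\|^2.\qquad∎
$$

### 4.3 Work Complexity

**Theorem 4.5 (Work complexity of the primal solver).** Suppose Assumption 4.1 holds. With probability at least $1-p_f$, Algorithm 4.1 returns $x,\tilde x\in\mathcal X$ such that $\phi(x)\le\phi(x_0)$, $\|\tilde x-x\|\le\epsilon$, and $\tilde x$ is an $(\epsilon,r)$-local minimizer of $\phi$ on $\mathcal X$ with

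$$
r=\frac{\epsilon^{3/2}}{2400\,L^2\sqrt n}.
$$

On this event, it uses $\tilde{\mathcal O}((1+\Delta)L^9\epsilon^{-6})$ gradients and Hessian vector products, and $\tilde{\mathcal O}((1+\Delta)L^{11}\epsilon^{-7})$ cone operations.

*Proof.* Consider a projected gradient step $s$ from a point $x$ of the initial sublevel set. It satisfies $\langle\nabla\phi(x),s\rangle\le-4L\|s\|^2$. As long as the segment stays in the region of Assumption 4.1,

$$
\phi(x+ts)\le\phi(x)-(4t-t^2/2)L\|s\|^2,\qquad t\in[0,1].
$$

By continuation, the whole segment lies in the sublevel set.

The new residual is $\nabla\phi(x+s)-\nabla\phi(x)-s/\eta$, which has norm at most $5L\|s\|$. Thus each gradient step that fails the test in Step 1 decreases $\phi$ by at least $(\mu R/3)^2/(8L)$. There are $\tilde{\mathcal O}(\Delta L^7\epsilon^{-5})$ such steps.

As long as the conclusion of Lemma 4.2 holds, Lemma 4.1 bounds the number of searches by

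$$
1+2\Delta/(\mu R^2)=\tilde{\mathcal O}(1+\Delta L^6\epsilon^{-9/2}).
$$

By a union bound and the choice of $\ell$, that conclusion holds in all of them with probability at least $1-p_f$. Lemma 4.4 then applies to the last search. Multiplying the number of searches by the costs in Lemma 4.2 gives the counts. The final merge takes only $\mathcal O(T)$ cone operations. ∎

**Theorem 4.6 (Complexity with expectation constraints).** Suppose Assumptions 2.1, 2.2 and 3.1 hold. Run Algorithm 2.1 with the parameters of Theorem 3.1 and with Algorithm 4.1 as its solver. With probability at least $1-p_f$, the output is an $(\epsilon,r)$-local minimizer of (1.1) with $r=\Omega(\epsilon^{11/2}/\sqrt n)$, and the method uses

1. $\tilde{\mathcal O}(\epsilon^{-3})$ samples and stochastic value and gradient evaluations;
2. a number of stochastic Hessian vector products and cone operations that is polynomial in $1/\epsilon$ and $\log(2d(m+1)/p_f)$.

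All constants depend only on $\kappa$.

*Proof.* Under (2.3),

$$
\phi_k(x_k+s)-\phi_k(x_k)\ge M\|s\|^3-2\kappa(1+\Lambda)(\|s\|+\|s\|^2).
$$

So the optimality gap of $\phi_k$ and the radius of its initial sublevel set are $\mathcal O(1)$. The first three derivatives of $h$ are $\mathcal O(\nu^{-2})$, and $\|\cdot\|^3$ has a Lipschitz Hessian. Hence $\phi_k$ satisfies Assumption 4.1 with $\Delta=\mathcal O(1)$ and $L=\mathcal O(\nu^{-2})$.

Apply Theorem 4.5 with tolerance $\nu$ and with the failure probability required by Theorem 3.1. It gives (2.2) with $r=\Omega(\nu^{11/2}/\sqrt n)$. Theorem 3.1 now gives the guarantee and the sample count. Each gradient or Hessian vector product of $\phi_k$ costs $\mathcal O(b)$ stochastic Hessian vector products, which proves the second count. ∎

**Remark 4.1.** The polynomial in Theorem 4.6 has a large degree. The proof gives $\tilde{\mathcal O}(\epsilon^{-24})$ products for each of the $\tilde{\mathcal O}(\epsilon^{-5/2})$ Hessian samples. Alternatively, $d$ products per sample recover the Hessians explicitly. The work measure of [6] charges for every product, and in that measure our bound for fixed $m$ is $\tilde{\mathcal O}(\epsilon^{-3}+\epsilon^{-5/2}\min\{d,\epsilon^{-24}\})$. We therefore do not claim a uniformly better work bound than [6] when $\mathcal X=\mathbb R^d$.

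## 5 Optimality of the Radius

Without the cone, a second-order point is an approximate minimizer on a ball whose radius does not depend on the dimension. We show that the cone necessarily costs the factor $n^{-1/2}$.

Let $G$ be a graph with $k$ vertices, maximum degree three, adjacency matrix $A_G$ and independence number $\operatorname{ind}(G)$. We use two known results.

* For some constant $c_0>0$, estimating $\operatorname{ind}(G)$ to relative error $c_0$ is NP-hard [7].
* For $y\ge0$, we have $y^\top(I+A_G)y\ge(\mathbf 1^\top y)^2/\operatorname{ind}(G)$ [20].

Let $n$ be a multiple of $k$ and put $a=n^{-1/2}$. Let $\mathcal X$ be either $\mathbb S^n_+$ or its diagonal part $\mathbb R^n_+$. Split the diagonal of $X\in\mathcal X$ into groups $x_1,\dots,x_{n/k}\in\mathbb R^k$, and define

$$
\mathcal Q(X)=\|X\|^2+\sum_jx_j^\top A_Gx_j-2a\operatorname{tr}X,\qquad f(X)=\sqrt{2+\mathcal Q(X)}.\tag{5.1}
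$$

On $\mathcal X$, we have $\|X\|^2-2\|X\|\le\mathcal Q(X)\le4\|X\|^2$ and $\|\nabla^2\mathcal Q\|\le8$. Hence the first three derivatives of $f$ are bounded by absolute constants. With $m=0$, $x_0=0$ and no noise, all our assumptions hold with absolute constants.

**Theorem 5.1.** There is an absolute constant $\epsilon_0>0$ with the following property. Fix $\beta>0$ and either choice of $\mathcal X$. Suppose a randomized algorithm, running in time polynomial in $n$, returns an $(\epsilon_0,n^{-1/2+\beta})$-local minimizer of every instance (5.1) with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Given $G$, let $n$ be the smallest multiple of $k$ that is at least $(25k)^{1/(2\beta)}$. Put $\varrho=\sqrt{k/n}$, so the radius is at least $5\varrho$. Let $X$ be a successful output, let $v$ be as in Definition 1.1, and assume $\epsilon_0\le1/6$.

The points $(1+t)X$ are feasible for small $|t|$, so $\langle\nabla f(X)-v,X\rangle=0$. Therefore

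$$
2\|X\|^2-2\|X\|\le\langle\nabla\mathcal Q(X),X\rangle\le2\epsilon_0f(X)\|X\|.
$$

Since $f(X)\le2+2\|X\|$, it follows that $\|X\|\le2$ and $f(X)\le5$.

Let $X_{[j]}$ keep the entries of $X$ whose row or column is in group $j$, with zeros elsewhere. Define $v_{[j]}$ likewise. Then $\sum_j\|X_{[j]}\|^2\le8$ and $\sum_j\|v_{[j]}\|^2\le2\epsilon_0^2$. So some $j$ satisfies both

$$
\|X_{[j]}\|\le4\varrho\qquad\text{and}\qquad\|v_{[j]}\|\le2\epsilon_0\varrho .
$$

Let $S$ be a maximum independent set of $G$, placed in group $j$, and put $Y=X-X_{[j]}+a\operatorname{Diag}(\mathbf 1_S)$. Then $Y\in\mathcal X$ and $\|Y-X\|\le5\varrho$. By (1.2),

$$
\mathcal Q(X)-\mathcal Q(Y)\le2f(X)\big(f(X)-f(Y)\big)\le10\big(10\epsilon_0+12.5\sqrt{\epsilon_0}\big)\varrho^2\le225\sqrt{\epsilon_0}\,\varrho^2 .
$$

Define $g(y)=y^\top(I+A_G)y-2a\mathbf 1^\top y$. The second result quoted above gives $g(y)\ge-a^2\operatorname{ind}(G)$ for all $y\ge0$. On the other hand, (5.1) gives $\mathcal Q(X)-\mathcal Q(Y)\ge g(x_j)+a^2\operatorname{ind}(G)$. Hence

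$$
\operatorname{ind}(G)-225\sqrt{\epsilon_0}\,k\ \le\ -n\min_ig(x_i)\ \le\ \operatorname{ind}(G).
$$

Since $\operatorname{ind}(G)\ge k/4$, the middle quantity estimates $\operatorname{ind}(G)$ to relative error $900\sqrt{\epsilon_0}$. This is below $c_0$ for small $\epsilon_0$, and $n$ is polynomial in $k$. ∎

## 6 Final Remarks

For linear, second-order and semidefinite cone constraints, a small perturbation of the problem makes local minimization tractable. The number of oracle calls depends only polylogarithmically on the dimension, and the best attainable radius scales as the inverse square root of the rank, up to subpolynomial factors. This supplies, for these sets, the constrained second-order solver sought in [6].

Three questions remain.

* The powers of $1/\epsilon$ in the radius and in the number of Hessian vector products are unlikely to be optimal. Can the product count match that of unconstrained optimization?
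* Lemma 4.3 relies on the congruence symmetries of the cone, and we do not treat arbitrary closed convex sets. Which other sets admit such a lemma?
* Our analysis assumes exact arithmetic. A practical implementation will need a numerically stable form of (4.4).
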